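\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\title{Multiway cut beyond the half-integral relaxation:\\ a lower bound from Mader's theorem and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the node multiway cut problem, let $\tau^*$ be the value of the half-integral relaxation, and let $\nu$ be the maximum number of disjoint paths between distinct terminals. We show that every multiway cut has size at least $2\tau^*-\nu$, which can exceed $\tau^*$ by an amount linear in the number $n$ of vertices. We then determine the complexity of finding a cut of size at most $2\tau^*-\nu+\mu$. The problem is solvable in $n^{\mu+O(1)}$ time for any number of terminals. If terminals may be deleted, then it is fixed-parameter tractable in $\mu$; this extends the tractability theorem of Garg and Philip for vertex cover. If terminals may not be deleted, then it is W[1]-hard already for three terminals, and our exponent is optimal up to a logarithmic factor under the Exponential Time Hypothesis. The algorithms combine the persistency of the relaxation with the min-max theorems of Gallai and Mader.
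\end{abstract}

\section{Introduction}

A {\em multiway cut} of a graph with terminals is a set of edges, or of vertices, whose removal separates the terminals from each other. Computing its minimum size $\tau$ is NP-hard for three terminals~\cite{DJPSY}. The edge version is one of the basic examples in Hirai's theory of {\em L-extendable functions}~\cite{Hirai}: it has a $k$-submodular relaxation~\cite{IWY}, whose dual is the maximum free multiflow problem. The node version, which contains the edge version and vertex cover, has an analogous relaxation. We write $\tau^*$ for its value.

Three properties make this relaxation useful.
(1)~It has a half-integral optimum~\cite{GVY}.
(2)~It is {\em persistent}: the integral part of such an optimum extends to a minimum cut~\cite{Guillemot}; see \cite{Hirai,IWY,IYY} for general forms.
(3)~A cut of size at most $k$ can be found in $4^{k-\tau^*}n^{O(1)}$ time (Cygan, Pilipczuk, Pilipczuk, and Wojtaszczyk~\cite{CPPW}).
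Thus the problem is easy when the optimum is close to $\tau^*$.

The relaxation ignores parity. It loses $1/2$ on every odd cycle of a vertex cover instance that consists of disjoint cycles. For vertex cover this loss can be recovered: $2\tau^*-\nu$ is a lower bound, where $\nu$ is the matching number~\cite{LP,GP}. Garg and Philip~\cite{GP} proved that vertex cover is fixed-parameter tractable above this larger bound, and Kratsch~\cite{Kratsch} gave a randomized polynomial kernel. Both results rest on the Gallai--Edmonds decomposition. The counterpart of matching theory for multiway cut is Mader's theory of disjoint paths~\cite{Mader}. It is therefore natural to ask whether (3) survives when the multiflow bound is corrected by Mader's parity term.

In this paper we answer this question for the node version. Let $\nu$ be the maximum number of disjoint paths between distinct terminals, and put
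\[
\Lambda := 2\tau^*-\nu, \qquad \mu := k-\Lambda .
\]
The first part of our contribution is structural. We prove $\tau\ge\Lambda\ge\tau^*$. After a reduction by persistency, every cut either allows us to raise $\Lambda$ by labeling one vertex, or solves a specific subproblem whose components can be treated separately. We also show that a lower bound on $\tau$ exceeding a known packing by $d$ depends on at most $2d$ further terminal attachments.

The second part is the complexity of finding a cut of size at most $k$. We give an $n^{\mu+O(1)}$ time algorithm. To our knowledge, polynomial solvability was not known even for $\mu=0$. We give a $2^{O(\mu^2\log\mu)}n^{O(1)}$ time algorithm when terminals may be deleted, a case containing vertex cover. Finally we prove W[1]-hardness for three undeletable terminals. So the theorems of \cite{CPPW} and \cite{GP} do not have the expected common generalization unless $\mathrm{FPT}=\mathrm{W}[1]$.

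The results have two limits. For the edge version we obtain the $n^{\mu+O(1)}$ algorithm, but we do not decide fixed-parameter tractability. We also do not settle the other integer problem attached to the multiflow relaxation in~\cite{Hirai}, the capacitated terminal backup problem.

Section~\ref{sec:bound} contains the structural results, and Section~\ref{sec:above} contains the algorithms and the hardness proof.

\paragraph{Notation.}
Graphs are finite and undirected, and $n$ is the number of vertices. A path may consist of one vertex. Paths and components are identified with their vertex sets, and ``disjoint'' means vertex-disjoint. We write $x(A):=\sum_{v\in A}x(v)$, and $\chi_A$ for the characteristic vector of $A$. The symbol $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

\section{A lower bound from disjoint paths}\label{sec:bound}

Section~\ref{subsec:prelim} fixes the setting and recalls the known theorems that we use. Section~\ref{subsec:reduced} states two consequences of persistency. Section~\ref{subsec:stable} states the main structural result and derives the lower bound. The remaining proofs are in Section~\ref{subsec:proofs}.

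\subsection{Preliminaries on labeled graphs}\label{subsec:prelim}

A {\em labeled graph} $G=(V,E,M)$ is a graph with a finite set $M$ of {\em marks} $(v,\alpha)$, where $v\in V$ and $\alpha$ is a {\em label}. A vertex with a mark $(v,\alpha)$ is a {\em terminal}, or an {\em $\alpha$-terminal}. Let $T$ be the set of terminals. We call $G$ {\em injective} if each terminal has one mark and different terminals have different labels.

A {\em conflict} is a path from an $\alpha$-terminal to a $\beta$-terminal with $\alpha\neq\beta$. A {\em cut} is a vertex set meeting every conflict; it may contain terminals. A {\em fractional cut} is a vector $x\ge0$ on $V$ with $x(P)\ge1$ for every conflict $P$. Let $\tau(G)$ be the minimum size of a cut, let $\tau^*(G)$ be the minimum of $x(V)$ over fractional cuts, and let $\nu(G)$ be the maximum number of disjoint conflicts. By LP duality, $\tau^*(G)$ is also the maximum value of a fractional packing of conflicts. Define
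\[
\Lambda(G):=2\tau^*(G)-\nu(G).
\]

\begin{Ex}\label{ex:models}
(1) For node multiway cut with a set $S$ of undeletable, pairwise nonadjacent terminals, remove $S$ and give the mark $(v,s)$ to each neighbor $v$ of $s\in S$. Every labeled graph arises in this way.

(2) Injective labeled graphs are the instances of multiway cut with deletable terminals. The case $T=V$ is vertex cover.

(3) For edge multiway cut, take the edges as vertices, join two of them if they share a non-terminal end, and give the mark $(e,s)$ to each edge $e$ at $s\in S$.
\end{Ex}

A {\em frame} of $G$ is a triple $(X,R,\lambda)$, where $X$ and $R$ are disjoint vertex sets and $\lambda$ assigns a label to each vertex of $R$, such that every mark $(v,\alpha)$ with $v\notin X$ satisfies $v\in R$ and $\lambda(v)=\alpha$. Delete from $G-X$ all edges $uv$ with $u,v\in R$ and $\lambda(u)=\lambda(v)$. The components of the resulting graph are the {\em cells}. The {\em value} of the frame is $|X|+\sum_K\lfloor|K\cap R|/2\rfloor$, where $K$ ranges over the cells.

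\begin{Thm}[{\cite{Mader,Gallai,Lovasz}; see \cite[Chapter 73]{Schrijver}}]\label{thm:mader}
The number $\nu(G)$ can be computed in polynomial time, and equals the minimum value of a frame. If $G$ is injective, then $\nu(G)$ is the minimum of $|X|+\sum_K\lfloor|K\cap T|/2\rfloor$ over $X\subseteq V$, where $K$ ranges over the components of $G-X$.
\end{Thm}

\begin{Thm}[\cite{CPPW}]\label{thm:aboveLP}
For an integer $k\ge\tau^*(G)$, one can find a cut of size at most $k$, or decide that none exists, in $4^{k-\tau^*(G)}n^{O(1)}$ time.
\end{Thm}

We will twice use the following observation:
\begin{equation}\label{eqn:critical}
\text{if $\nu(G)\ge1$ and $\nu(G-v)=\nu(G)$ for all $v\in V$, then $\tau(G)\ge\nu(G)+1$.}
\end{equation}
Indeed, a cut $Z$ contains some vertex $v$, and $Z\setminus\{v\}$ is a cut of $G-v$.

\subsection{Reduced graphs and essential marks}\label{subsec:reduced}

\begin{Def}
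A labeled graph is {\em reduced} if it satisfies the following conditions.
\begin{itemize}
\item[(R1)] Each terminal has one mark, and $\chi_T/2$ is the unique minimum fractional cut.
\item[(R2)] No edge joins two terminals of the same label, and each component of $G-T$ is adjacent to terminals of two different labels.
\end{itemize}
\end{Def}

The next proposition contains the known half-integrality and persistency. The additional point is the inequality for $\nu$.

\begin{Prop}[Reduction]\label{prop:reduction}
The number $2\tau^*(G)$ is an integer. One can compute in polynomial time a reduced graph $G'$ with at most $n$ vertices and an integer $c\ge0$ such that
\[
\tau(G)=\tau(G')+c,\qquad \tau^*(G)=\tau^*(G')+c,\qquad \nu(G)\ge\nu(G')+c .
\]
In particular $\Lambda(G')+c\ge\Lambda(G)$. Every cut of $G'$ becomes a cut of $G$ by adding $c$ specified vertices. If $G$ is injective, then so is $G'$.
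\end{Prop}

\begin{Prop}[Essential marks]\label{prop:marks}
Let $H=(V,E,M_0)$ be a labeled graph, and let $p$ be an integer. Suppose that $M_1$ is a nonempty, inclusion-minimal set of marks with $\tau(V,E,M_0\cup M_1)\ge p$. Then
\[
|M_1|\le 2(p-\nu(H)).
\]
\end{Prop}

Given any set of additional marks that makes $\tau\ge p$, we obtain a minimal subset by discarding marks one at a time. Each test takes $4^{\max(0,\,p-\nu(H))}n^{O(1)}$ time by Theorem~\ref{thm:aboveLP}.

\subsection{Stable cuts}\label{subsec:stable}

For a mark $m$, let $G+m$ be the labeled graph obtained by adding $m$. Given a set $N$ of marks, call a cut of $G$ {\em stable} if it is not a cut of $G+m$ for any $m\in N$.

\begin{Prop}[Stable cuts]\label{prop:stable}
Let $G$ be a nonempty reduced graph. There is a polynomial time procedure that computes a set $N$ of at most $n$ marks with
\[
\Lambda(G+m)\ge\Lambda(G)+1\quad(m\in N).
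\]
In addition, it either reports correctly that no cut is stable, or computes a set $F\subseteq V$ and a labeled graph $G_0$ on a subset of $V\setminus F$ with the following properties.
\begin{itemize}
\item[{\rm (1)}] For every cut $Z_0$ of $G_0$, the set $F\cup Z_0$ is a cut of $G$. Every stable cut has this form.
\item[{\rm (2)}] There are integers $g(C)\le\min\{\tau(C),\nu(C)+1\}$, one for each component $C$ of $G_0$, such that $|F|+\sum_C g(C)\ge\Lambda(G)$.
\end{itemize}
\end{Prop}

\begin{Thm}[Lower bound]\label{thm:bound}
Every labeled graph satisfies $\tau(G)\ge\Lambda(G)\ge\tau^*(G)$.
\end{Thm}

\begin{proof}
The second inequality is $\nu\le\tau^*$. For the first we use induction on the nonnegative integer $2\tau-\Lambda$. Proposition~\ref{prop:reduction} does not increase this integer, so we may assume that $G$ is reduced and nonempty. Let $Z$ be a minimum cut. If $Z$ is stable, then $|Z|\ge|F|+\sum_C\tau(C)\ge\Lambda(G)$. Otherwise $\tau(G+m)=\tau(G)$ for some $m\in N$, and induction gives $\tau(G+m)\ge\Lambda(G+m)>\Lambda(G)$.
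\end{proof}

\subsection{Proofs}\label{subsec:proofs}

We begin with a standard threshold rounding. Let $x$ be a minimum fractional cut. For a label $\alpha$, let $d_\alpha(v)$ be the minimum of $x(P)$ over paths $P$ from an $\alpha$-terminal to $v$, or $\infty$ if there is none. Then
\begin{equation}\label{eqn:dist}
d_\alpha(v)+d_\beta(v)-x(v)\ge1\quad(\alpha\ne\beta).
\end{equation}
For $0<\rho<1/2$, let
\[
U_\alpha:=\{v\mid d_\alpha(v)\le\rho\},\qquad B_\alpha:=\{v\mid d_\alpha(v)-x(v)\le\rho<d_\alpha(v)\}.
\]
Thus $B_\alpha$ consists of the vertices outside $U_\alpha$ that are $\alpha$-terminals or have a neighbor in $U_\alpha$. By (\ref{eqn:dist}), $U_\alpha$ is disjoint from $U_\beta\cup B_\beta$ for $\beta\neq\alpha$. Hence a conflict with labels $\alpha,\beta$ meets both $B_\alpha$ and $B_\beta$, and
\[
x^\rho(v):=\tfrac12\min\{2,\ |\{\alpha\mid v\in B_\alpha\}|\}
\]
defines a fractional cut.

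Fix $v$, and let $r_1\le r_2$ be the two smallest of the numbers $d_\alpha(v)-x(v)$, with missing values read as $\infty$. By (\ref{eqn:dist}), $r_1+r_2+x(v)\ge1$. Therefore $r_2\le\rho$ implies $\rho<r_1+x(v)$, and
\[
2x^\rho(v)\le[r_1\le\rho<r_1+x(v)]+[r_2\le\rho].
\]
The average of $x^\rho(v)$ over $\rho\in(0,1/2)$ is thus at most $x(v)$ if $r_2\ge1/2$, and at most $1-r_1-r_2\le x(v)$ otherwise. So $x^\rho$ is a minimum fractional cut for almost all $\rho$. The sets $U_\alpha,B_\alpha$ change only finitely often, so this holds for all $\rho$ close to $1/2$.

Fix such a $\rho$, with $U_\alpha=\{v\mid d_\alpha(v)<1/2\}$ for all $\alpha$. Let $D$ and $T'$ be the sets on which $x^\rho$ equals $1$ and $1/2$, respectively, and let $U:=\bigcup_\alpha U_\alpha$. Then
\[
2\tau^*(G)=2|D|+|T'|.
\]
Let $G_x$ be the graph $G-U-D$ with the marks $(v,\alpha)$ for $v\in T'\cap B_\alpha$.

A {\em spoke} with mark $(t,\alpha)\in M$ is a path from $t$ to a vertex of $B_\alpha$, called its {\em tip}, whose other vertices lie in $U_\alpha$. A set of spokes is {\em feasible} if
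\begin{itemize}
\item their marks are distinct, and each vertex of $U$ lies on at most one of them;
\item each vertex of $T'$ is the tip of at most one of them;
\item each vertex of $D$ is the tip of at most two of them, and these have different labels.
\end{itemize}
It is {\em full} if it has $2\tau^*(G)$ members, that is, if all bounds on tips are attained.

\begin{Lem}\label{lem:spokes}
\begin{itemize}
\item[{\rm (1)}] Given any family of disjoint conflicts, possibly empty, there is a full set of spokes whose marks include the two end marks of each of these conflicts.
\item[{\rm (2)}] If $Z$ is a cut of $G_x$, then $Z\cup D$ is a cut of $G$. Moreover $\tau^*(G)=\tau^*(G_x)+|D|$.
\item[{\rm (3)}] Let $M'$ be the set of marks of a full set of spokes, and let $H':=(V,E,M')$. Then $\tau(H')\ge\tau(G_x)+|D|$ and $\nu(H')\ge\nu(G_x)+|D|$.
\end{itemize}
\end{Lem}

\begin{proof}
(1). Consider the network whose nodes are a source, a sink, the vertices of $U\cup D\cup T'$, and the pairs $(v,\alpha)$ with $v\in B_\alpha$. The vertices of $U$ and the pairs have capacity $1$. For each mark $(t,\alpha)$ there is a unit arc from the source to $t$ if $t\in U_\alpha$, and to the pair $(t,\alpha)$ otherwise. Edges inside $U_\alpha$ may be used in both directions. An edge from $u\in U_\alpha$ to $v\in B_\alpha$ gives an arc from $u$ to $(v,\alpha)$. Finally, there are arcs from $(v,\alpha)$ to $v$, and an arc of capacity $2x^\rho(v)$ from $v\in D\cup T'$ to the sink. Path decompositions of integral flows correspond to feasible sets of spokes.

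A conflict with labels $\alpha,\beta$ yields two spokes: follow it from each end to the first vertex outside $U_\alpha$ or $U_\beta$, respectively. In this way a fractional packing of value $w$ yields a flow of value $2w$. So the maximum flow value is $2\tau^*(G)$. Start with the integral flow obtained from the given family, and augment it to a maximum flow. Augmenting paths never decrease the flow on an arc leaving the source.

(2). Give color $\alpha$ to the vertices of $(U_\alpha\cup B_\alpha)\setminus D$. A conflict avoiding $D$ has ends of different colors. It therefore has a subpath with ends of different colors and uncolored interior. The ends of this subpath are not in $U$, since every neighbor of $U_\alpha$ has color $\alpha$ or lies in $D$. So the subpath is a conflict of $G_x$. This proves the first claim and $\tau^*(G)\le\tau^*(G_x)+|D|$. Equality follows from $\tau^*(G_x)\le|T'|/2$.

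(3). The two spokes at each vertex of $D$ form a conflict of $H'$. These $|D|$ conflicts are disjoint from each other, from $G_x$, and from the spokes with tips in $T'$. Disjoint conflicts of $G_x$ extend along the spokes at their ends to disjoint conflicts of $H'$. This gives the inequality for $\nu$.

Let $Z$ be a cut of $H'$. Take the vertices of $Z$ in $G_x$, together with the vertices of $T'$ whose spokes meet $Z$. By the same extension, this set is a cut of $G_x$. Its size is at most $|Z|-|D|$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:reduction}}

We have seen that $2\tau^*(G)$ is an integer. By Lemma~\ref{lem:spokes}, the three displayed relations hold for $G_x$ and $c=|D|$. The spokes of label $\alpha$ have distinct marks. Hence $G_x$ has no more $\alpha$-terminals than $G$, and injectivity is preserved.

Suppose that (R1) fails. If some terminal has two marks, then it belongs to $D$ for any choice of $x$. Otherwise $\chi_T/2$ is a fractional cut, and some minimum fractional cut $x$ differs from it. Then $x(t)<1/2$ for some $t\in T$, so $t\in U$. Such an $x$ is found by linear programming. In both cases $G_x$ is smaller than $G$. We replace $G$ by $G_x$ and repeat until (R1) holds.

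Finally, delete the edges and components violating (R2). Every conflict contains a conflict without inner terminals, and such a conflict uses nothing that was deleted. So $\tau$, $\tau^*$, $\nu$, and (R1) are preserved, and cuts of the new graph are cuts of the old one. \qed

\subsubsection{Proof of Proposition~\ref{prop:marks}}

Let $G:=(V,E,M_0\cup M_1)$. Adding one mark raises $\tau$ by at most one. So minimality gives $\tau(G)=p$. Apply Lemma~\ref{lem:spokes}~(1) to $G$ and to $\nu(H)$ disjoint conflicts of $H$. The resulting set $M'$ has $2\tau^*(G)\le2p$ marks, of which at least $2\nu(H)$ belong to $M_0$. By (2) and (3) of the lemma, $\tau(V,E,M')\ge\tau(G)=p$. Minimality now gives $M_1\subseteq M'\setminus M_0$. \qed

\subsubsection{Proof of Proposition~\ref{prop:stable}}

We obtain a frame by adding marks as long as $\nu$ does not grow. This device is adapted from Chudnovsky et al.~\cite{CGGGLS}; see Seb\H{o} and Szeg\H{o}~\cite{SS} for the related structure theorem.

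By (R1) and (R2), $G$ has at least two labels. Using only these labels, compute a maximal set $\bar M\supseteq M$ such that $\bar G:=(V,E,\bar M)$ has $\nu(\bar G)=\nu(G)$. Let $(X,R,\lambda)$ be a frame of $\bar G$ of value $\nu(G)$. By maximality, each vertex of $X$ carries all labels in $\bar G$, and each $v\in R$ carries exactly $\lambda(v)$. So the frame can be read off from $\bar M$.

Regard each cell $K$ as a labeled graph with the marks of $\bar M$, and put $m_K:=\lfloor|K\cap R|/2\rfloor$. A conflict of $\bar G$ avoiding $X$ contains a conflict of some cell. Hence $\nu(\bar G)\le|X|+\sum_K\nu(K)$, and $\nu(K)=m_K$ for all $K$. Giving all labels to a vertex $v\in K$ increases $\nu(\bar G)$, and at most one path of a packing contains $v$. The same inequality therefore shows
\begin{equation}\label{eqn:cell}
\nu(K-v)=m_K\quad(v\in K).
\end{equation}
It follows that $|K\cap R|$ is odd or zero. If $|K\cap R|\le1$, then all vertices of $K$ can receive one common label without changing the value of the frame. By maximality, $K$ is then a single vertex of $R$. Call the other cells {\em large}. They have $|K\cap R|=2m_K+1\ge3$.

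Let $m=(v,\alpha)\in\bar M\setminus M$. Then $\nu(G+m)=\nu(G)$. Also $G+m$ has a conflict containing only one vertex of $T$. It is $v$ itself if $v\in T$, and it exists by (R2) otherwise. So $\chi_T/2$ is not a fractional cut of $G+m$. By (R1) and half-integrality, $\tau^*(G+m)\ge\tau^*(G)+1/2$. Thus $\Lambda(G+m)\ge\Lambda(G)+1$.

Suppose that some $v\in X$ is not in $T$. Let $N$ consist of $(v,\alpha)$ for all labels $\alpha$. For any cut $Z$, the vertex $v$ is in $Z$ or is connected in $G-Z$ to at most one label. So no cut is stable, and we are done.

Suppose now that $X\subseteq T$. Let $N$ contain one new mark for each $v\in X$, and the mark $(v,\lambda(v))$ for each $v\in R\setminus T$. Define
\[
F:=\{t\in T\cap R\mid \text{$t$ has a neighbor in $X$, or a neighbor $v\in R$ with $\lambda(v)=\lambda(t)$}\}.
\]
Let $Z$ be a stable cut. Then $Z\cap X=\emptyset$, and each $v\in R\setminus T$ is connected in $G-Z$ to a terminal of a label other than $\lambda(v)$. Adjacent terminals have different labels by (R2). Consequently $F\subseteq Z$, and $X$ spans no edge. If $X$ does span an edge, we report that no cut is stable.

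Otherwise let $G_0$ be obtained from $G-F-X$ by giving the label in $G$ of each vertex of $X$ to its remaining neighbors. A set $Z\supseteq F$ disjoint from $X$ is a cut of $G$ if and only if $Z\setminus F$ is a cut of $G_0$. This proves (1).

For a large cell $K$, let $e_K:=|(K\cap R)\setminus T|$ and $f_K:=|K\cap F|$. Let $n_0$ be the number of terminals of $G$ forming one-vertex cells. These terminals are not isolated in $G$, by (R1), so they belong to $F$. Summing over large cells, we have $|F|=n_0+\sum_Kf_K$ and $|T|=|X|+n_0+\sum_K(2m_K+1-e_K)$. Since $\Lambda(G)=|T|-\nu(G)$,
\begin{equation}\label{eqn:count}
\Lambda(G)=|F|+\sum_{K}(m_K+1-e_K-f_K).
\end{equation}

If $e_K=f_K=0$, then $K$ is a component of $G_0$, and we put $g(K):=m_K+1$. This satisfies the required upper bounds by (\ref{eqn:cell}) and (\ref{eqn:critical}). For all other components $C$ of $G_0$, put $g(C):=\nu(C)$.

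If $e_K+f_K\ge1$, choose a vertex $u$ counted by $e_K$ or $f_K$. By (\ref{eqn:cell}), $K-u$ has $m_K$ disjoint conflicts. Their ends are all the vertices of $(K\cap R)\setminus\{u\}$. At least $m_K-(e_K+f_K-1)$ of them have both ends in $T\setminus F$, and these are conflicts of $G_0$. They lie in components with $g(C)=\nu(C)$. Together with (\ref{eqn:count}), this proves (2). \qed

\section{Multiway cut above the lower bound}\label{sec:above}

We now study the following problem.
\begin{description}
\item[(MC)] Given a labeled graph $G$ and an integer $k$, find a cut of size at most $k$ or decide that none exists.
\end{description}
Such a cut is called a {\em solution}. The parameter is $\mu:=k-\Lambda(G)$. There is no solution if $\mu<0$, and the reduction of Proposition~\ref{prop:reduction} does not increase $\mu$. Our main result is the following.

\begin{Thm}\label{thm:main}
\begin{itemize}
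\item[{\rm (1)}] {\rm (MC)} can be solved in $n^{\mu+O(1)}$ time.
\item[{\rm (2)}] For injective labeled graphs, {\rm (MC)} can be solved in $2^{O(\mu^2\log\mu)}n^{O(1)}$ time.
\item[{\rm (3)}] With three labels, {\rm (MC)} is W[1]-hard for the parameter $\mu$. Under the Exponential Time Hypothesis, it has no $f(\mu)\,n^{o(\mu/\log\mu)}$ time algorithm for any computable $f$.
\end{itemize}
\end{Thm}

The three parts are proved in Sections~\ref{subsec:general}, \ref{subsec:deletable}, and \ref{subsec:hard}, respectively.

\subsection{Algorithm for general labels}\label{subsec:general}

\begin{description}
\item[Marking algorithm:]
\item[Step 1:] Reduce $G$, and update $k$ and $\mu$. If $\mu<0$, report failure. If $G$ is empty, return the empty cut. Otherwise run the procedure of Proposition~\ref{prop:stable}.
\item[Step 2:] If it outputs $F$ and $G_0$, then in each component $C$ of $G_0$ search for a minimum cut, subject to its size being at most $\nu(C)+1+\mu$. If all these cuts exist and their union with $F$ has size at most $k$, return this union.
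\item[Step 3:] Solve $(G+m,k)$ recursively for each $m\in N$. Return any solution found, and report failure if there is none.
\end{description}

Every returned set is a solution. Conversely, let $Z$ be a solution. If $Z$ is not stable, then step~3 succeeds. If $Z$ is stable, then Proposition~\ref{prop:stable} gives
\[
\sum_C\bigl(\tau(C)-g(C)\bigr)\le|Z|-\Lambda(G)\le\mu ,
\]
and all terms are nonnegative. So $\tau(C)\le\nu(C)+1+\mu$ for each $C$, and step~2 succeeds.

Since $\nu(C)\le\tau^*(C)$, step~2 takes $4^{\mu}n^{O(1)}$ time by Theorem~\ref{thm:aboveLP}. The parameter decreases in each of the at most $n$ recursive calls. The total time is $\sum_{j\le\mu}n^j4^{\mu-j}n^{O(1)}$, which is $n^{\mu+O(1)}$ for $n\ge4$. This proves Theorem~\ref{thm:main}~(1).

\subsection{Deletable terminals}\label{subsec:deletable}

Let $G$ be reduced and injective, and let $\mu\ge0$. Start with $X=\emptyset$. While some vertex $v$ satisfies $\nu(G-X-v)<\nu(G-X)$, add $v$ to $X$. At the end $\nu(G)=|X|+\nu(G-X)$.

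For $x\in X$ we have $\nu(G-x)=\nu(G)-1$. A fractional cut of $G-x$, extended by the value $1$ at $x$, is a fractional cut of $G$ other than $\chi_T/2$. So $\tau^*(G-x)\ge\tau^*(G)-1/2$, and $\Lambda(G-x)\ge\Lambda(G)$. Thus the injective instance $(G-x,k-1)$ has parameter at most $\mu-1$. Theorem~\ref{thm:main}~(2) follows by branching on the vertices of the set $Y$ in the next proposition.

\begin{Prop}\label{prop:hitting}
In $2^{O(\mu\log\mu)}n^{O(1)}$ time, one can find either a solution or a set $Y\subseteq X$ of size $(\mu+2)^{O(\mu+1)}$ that meets every solution.
\end{Prop}

\subsubsection{Distribution of the excess}

In this subsection $K$ denotes a component of $G-X$. Put $n_K:=|K\cap T|$ and $c_K:=\lceil n_K/2\rceil$. Apply the second formula of Theorem~\ref{thm:mader} to $G-X$. The minimizing set is empty, since deleting one of its vertices would decrease $\nu$. Hence $\nu(K)=\lfloor n_K/2\rfloor=\nu(K-v)$ for all $v\in K$. In particular $n_K$ is odd or zero, and $c_K\le\nu(K)+1$.

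Call $K$ {\em thin} if $n_K=1$. By (\ref{eqn:critical}), $\tau(K)\ge c_K$ unless $K$ is thin. Let $X_1:=X\cap T$, $X_0:=X\setminus T$, and $q:=|X_0|$. Then
\[
\Lambda(G)=|T|-\nu(G)=\sum_Kc_K-q .
\]

\begin{Lem}\label{lem:assign}
One can choose, for each thin $K$, two different neighbors $\sigma(K),\sigma'(K)\in X$ of $K$ so that $|\sigma^{-1}(x)|\le1$ for $x\in X_1$ and $|\sigma^{-1}(x)|\le2$ for $x\in X_0$.
\end{Lem}

\begin{proof}
Take a maximum fractional packing. By complementary slackness with $\chi_T/2$, each of its paths contains exactly two terminals, and each terminal has load one. Follow the paths from the terminal of a thin component to their first vertex in $X$. This is a fractional assignment with the stated capacities. An integral assignment $\sigma$ is then found by bipartite matching.

If $\sigma(K)$ were the only neighbor of $K$, then moving the weight $1/2$ from the terminal of $K$ to $\sigma(K)$ would give a second minimum fractional cut. So $\sigma'(K)$ exists.
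\end{proof}

Let $Z$ be a solution. A thin component is {\em missed} if it is disjoint from $Z$. Let $u_x$ be the number of missed components in $\sigma^{-1}(x)$. Define
\[
\epsilon_K:=|Z\cap K|-c_K+[\text{$K$ is missed}],\qquad
\epsilon_x:=[x\in Z]+[x\in X_0]-u_x\quad(x\in X).
\]
Each component of $G-Z$ has at most one terminal. With Lemma~\ref{lem:assign} and the bounds on $\tau(K)$, this shows that all these numbers are nonnegative. By summation,
\begin{equation}\label{eqn:excess}
\sum_K\epsilon_K+\sum_{x\in X}\epsilon_x=|Z|-\Lambda(G)\le\mu .
\end{equation}
Let ${\cal K}_0:=\sigma^{-1}(X_0)$. The missed components outside ${\cal K}_0$ are mapped injectively by $\sigma$ into $Z\cap X_1$. So every family ${\cal K}\supseteq{\cal K}_0$ of components satisfies
\begin{equation}\label{eqn:family}
|Z|\ge\sum_{K\in{\cal K}}|Z\cap K|+\sum_{K\notin{\cal K}}c_K .
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:hitting}}

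Suppose first that $q>2\mu$. Choose $2\mu+1$ vertices of $X_0$. Let $Y$ consist of these vertices and of $\sigma'(K)$ for all $K$ assigned to them by $\sigma$.

Assume that a solution $Z$ avoids $Y$. By (\ref{eqn:excess}), at least $\mu+1$ of the chosen vertices $x$ have $\epsilon_x=0$. Each of them has a missed component $K_x\in\sigma^{-1}(x)$. The vertex $x':=\sigma'(K_x)$ is connected in $G-Z$ to the terminal of $K_x$. Hence the vertices $x'$ are distinct, belong to $X_0$, and satisfy $u_{x'}=0$. So $\epsilon_{x'}=1$ for $\mu+1$ vertices, contradicting (\ref{eqn:excess}). Thus $Y$ meets every solution.

Suppose from now on that $q\le2\mu$. Put $X_0$ into $Y$. We search through partitions $\Pi$ of $X$ into {\em classes}, each containing at most one terminal. A class is {\em free} if it has no terminal. A free class receives a new label of its own, and any other class receives the label of its terminal.

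A solution $Z$ {\em respects} $\Pi$ if $Z\cap X_0=\emptyset$ and each class with at least two vertices lies in one component of $G-Z$. The search starts with the partition into singletons, which is respected by every solution avoiding $X_0$. At a partition $\Pi$, we either find a solution, or add vertices to $Y$ and create child partitions so that
\begin{equation}\label{eqn:invariant}
\text{every solution respecting $\Pi$ meets $Y$ or respects a child of $\Pi$.}
\end{equation}

For $K\notin{\cal K}_0$, let $K^\Pi$ be obtained from $K$ by giving the label of each class to its neighbors in $K$. Call $K$ {\em easy} if $\tau(K^\Pi)\le c_K$, and {\em hard} otherwise. Since $c_K\le\nu(K)+1$, this is decided in polynomial time. For a hard $K$, Proposition~\ref{prop:marks} gives at most four of the added marks that already force $\tau\ge c_K+1$. Call their classes the {\em witnesses} of $K$.

\medskip
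Case 1: An edge joins two different non-free classes. Add their two terminals to $Y$. Then (\ref{eqn:invariant}) holds without children.

\medskip
Case 2: There are at least $\mu+q+1$ hard components. Choose $\mu+q+1$ of them. Add the terminals of their witnesses to $Y$. For each chosen component and each pair of its witnesses of which at least one is free, create a child by merging this pair.

Let $Z$ be a solution that respects $\Pi$ and avoids $Y$. At most $\mu$ components have $\epsilon_K>0$. At most $q$ components contain a terminal connected to $X_0$ in $G-Z$. Take a chosen component $K$ with neither property. Then $|Z\cap K|\le c_K$. So $K-Z$ contains a conflict formed by original marks and marks of witnesses.

Each witness lies in one component of $G-Z$. A terminal of $K$ is connected in $G-Z$ neither to another terminal nor to $X_0$. Hence both end marks of the conflict come from witnesses. These two classes are connected in $G-Z$, and so one of them is free. Thus $Z$ respects a child.

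\medskip
Case 3: Neither of the above applies. Let ${\cal K}$ consist of ${\cal K}_0$ and the hard components; then $|{\cal K}|\le\mu+3q$. Let $H$ be the labeled subgraph of $G$ induced by the members of ${\cal K}$ and the free classes, with edges added so that each free class is a clique. Let $H^\Pi$ be obtained from $H$ by giving the label of each non-free class to its neighbors in $H$. Put
\[
p:=k+1-\sum_{K\notin{\cal K}}c_K .
\]
Since $\nu(H)\ge\sum_{K\in{\cal K}}(c_K-1)$, we have $p-\nu(H)\le\mu+1-q+|{\cal K}|\le6\mu+1$. So we can decide in $2^{O(\mu)}n^{O(1)}$ time whether $\tau(H^\Pi)<p$.

Suppose that $\tau(H^\Pi)<p$. Let $Z$ be the union of a minimum cut of $H^\Pi$ and minimum cuts of $K^\Pi$ for all easy $K$. Then $|Z|\le k$. We claim that $Z$ is a cut of $G$.

Regard each vertex of a non-free class as a terminal with the label of its class. If the claim fails, then $G-Z$ has a conflict $P$ without inner terminals in this sense. No end of $P$ lies in an easy component $K$, since $Z$ contains a cut of $K^\Pi$. For the same reason, each passage of $P$ through an easy component joins two vertices of one class. This class is free, by the choice of $P$. Replace each passage by an edge of the clique, and drop those ends of $P$ that lie in non-free classes. The remainder is nonempty because Case~1 does not apply. It is a conflict of $H^\Pi$ avoiding $Z$, a contradiction. So we have found a solution.

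Suppose that $\tau(H^\Pi)\ge p$. By Proposition~\ref{prop:marks}, we can find at most $12\mu+2$ marks of $H^\Pi$ whose addition to $H$ forces $\tau\ge p$. Add the terminals of their classes to $Y$. Let $Z$ be a solution that respects $\Pi$ and avoids $Y$. Each of these classes, and each free class, lies in one component of $G-Z$. Hence $Z$ meets every conflict of $H$ with these marks added, and $\sum_{K\in{\cal K}}|Z\cap K|\ge p$. By (\ref{eqn:family}), $|Z|\ge k+1$, a contradiction. So (\ref{eqn:invariant}) holds without children.

\medskip
A child has one free class fewer than its parent. The search tree therefore has depth at most $q\le2\mu$. Each node has at most $6(3\mu+1)$ children and adds $O(\mu+1)$ vertices to $Y$. If no solution is found, then $Y$ meets every solution by (\ref{eqn:invariant}). \qed

\subsection{Three undeletable terminals}\label{subsec:hard}

We reduce from {\em partitioned subgraph isomorphism}. The input is a pattern graph $\Gamma$ with $h$ edges and no isolated vertex, and a host graph whose vertex set is partitioned into classes $V_i$ $(i\in V(\Gamma))$. The task is to choose $u_i\in V_i$ so that $u_iu_j$ is a host edge for every $ij\in E(\Gamma)$. This problem is W[1]-hard for the parameter $h$, as it contains the clique problem. Under the Exponential Time Hypothesis it has no $f(\Gamma)\,n^{o(h/\log h)}$ time algorithm (Marx~\cite{Marx}).

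The selection gadget below follows the idea behind the hardness of minimum cut with paired edges, due to Marx and Razgon~\cite{MR}. The new point is that the cost of enforcing all the pairs is accounted for by $\Lambda$.

Let $E_{ij}$ be the set of host edges between $V_i$ and $V_j$. We may assume that $E_{ij}=\emptyset$ for $ij\notin E(\Gamma)$. After repeatedly discarding useless vertices, we may also assume that each $V_i$ is nonempty and that each $u\in V_i$ has a neighbor in $V_j$ whenever $ij\in E(\Gamma)$. Let $m$ be the number of host edges. We construct a labeled graph $G$ with labels $\alpha,\beta,\gamma$, and put $k:=3m+h$.

\paragraph{Edge gadgets.}
For a host edge $e=uv$, create a set $W_e$ of seven vertices. It has a $\gamma$-terminal $t_e$. For each $w\in\{u,v\}$, it has a triangle consisting of a non-terminal $p_{e,w}$, an $\alpha$-terminal $a_{e,w}$, and a $\beta$-terminal $b_{e,w}$. Join $t_e$ to $p_{e,u}$ and $p_{e,v}$.

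\paragraph{Chains.}
Write $V_i=\{v_{i,1},\ldots,v_{i,n_i}\}$. Create disjoint sets $J_{i,0},\ldots,J_{i,n_i}$ of $h+1$ new vertices each. The vertices of $J_{i,0}$ are $\alpha$-terminals, those of $J_{i,n_i}$ are $\beta$-terminals, and the others are non-terminals.

For $u=v_{i,r}$ and $ij\in E(\Gamma)$, arrange the vertices $p_{e,u}$, for $e\in E_{ij}$ incident to $u$, into a path $Q_{u,j}$. Join its first vertex to all of $J_{i,r-1}$ and its last vertex to all of $J_{i,r}$. These sets and paths form the {\em $i$-th chain}.

\begin{Lem}\label{lem:parameter}
$k-\Lambda(G)\le5h$.
\end{Lem}

\begin{proof}
In $W_e$, with $e=uv$, give weight $1/2$ to each of the conflicts $t_ep_{e,u}a_{e,u}$, $t_ep_{e,u}b_{e,u}$, and $a_{e,u}b_{e,u}$. Give weight $1$ to $a_{e,v}b_{e,v}$. This shows $\tau^*(G)\ge5m/2$.

Consider a family of disjoint conflicts. The sets $J_{i,0}$ and $J_{i,n_i}$ have at most $4h$ neighbors in total. So at most $4h$ members have an end in these sets. Each other member has an end $a_{e,w}$ or $b_{e,w}$, and hence contains two vertices of one of the $2m$ triangles. Thus $\nu(G)\le2m+4h$, and $\Lambda(G)\ge3m-4h$.
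\end{proof}

\begin{Lem}\label{lem:equivalence}
$G$ has a cut of size at most $k$ if and only if the required vertices $u_i$ exist.
\end{Lem}

\begin{proof}
(If part). Call the $h$ edges $u_iu_j$ $(ij\in E(\Gamma))$ selected. For each selected edge $e=uv$, delete $p_{e,u}$ and $p_{e,v}$. For each other host edge $e$, delete $t_e$. The remaining $\gamma$-terminals are now isolated, and different chains are disconnected from each other.

All paths $Q_{u_i,j}$ are broken. So the $i$-th chain splits into a side containing $J_{i,0}$ and a side containing $J_{i,n_i}$. Delete $b_{e,w}$ if $p_{e,w}$ is on the first side of its chain, and delete $a_{e,w}$ otherwise. We obtain a cut of size $2h+(m-h)+2m=k$.

(Only-if part). Let $Z$ be a cut with $|Z|\le k$, and let $e=uv$. The set $Z$ contains at least two vertices of $\{t_e,p_{e,u},a_{e,u},b_{e,u}\}$ and at least one of $\{a_{e,v},b_{e,v}\}$. So $|Z\cap W_e|\ge3$, and $|Z\cap W_e|\ge4$ if $p_{e,v}\in Z$. The same holds with $u$ and $v$ exchanged.

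Call $e$ selected if $Z$ contains $p_{e,u}$ or $p_{e,v}$. Since $k=3m+h$, at most $h$ edges are selected, and each $J_{i,r}$ has a vertex outside $Z$. As $Z$ separates $J_{i,0}$ from $J_{i,n_i}$, there is $u_i\in V_i$ such that $Z$ meets $Q_{u_i,j}$ for all $ij\in E(\Gamma)$.

Thus each of the $h$ sets $E_{ij}$ contains a selected edge at $u_i$ and a selected edge at $u_j$. By counting, it contains only one selected edge. This edge is $u_iu_j$.
\end{proof}

The construction takes polynomial time. Lemmas~\ref{lem:parameter} and \ref{lem:equivalence} prove Theorem~\ref{thm:main}~(3).

\subsection{Additional remarks}

\subsubsection{Strength of the bound}

For vertex cover on $r$ disjoint triangles, we have $\tau=\Lambda=2r$, $\tau^*=3r/2$, and $\nu=r$. So $\mu$ can be zero while $k-\tau^*$ is linear in $n$. The same example shows that $\tau^*+\theta(\tau^*-\nu)$ is not a lower bound for any constant $\theta>1$.

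\subsubsection{Edge multiway cut}

Consider an unweighted graph with terminal set $S$, and let $\kappa_s$ be the minimum size of an edge cut separating $s$ from $S\setminus\{s\}$. The Lov\'asz--Cherkassky theorem gives $2\tau^*=\sum_{s\in S}\kappa_s$; see \cite[Section 3.4.1]{Hirai} for its interpretation by the $k$-submodular relaxation. By Example~\ref{ex:models}~(3) and Theorem~\ref{thm:bound}, every edge multiway cut has at least
\[
\sum_{s\in S}\kappa_s-\nu
\]
edges, where $\nu$ is the maximum number of edge-disjoint $S$-paths. By Theorem~\ref{thm:main}~(1), a cut exceeding this bound by at most a fixed constant can be found in polynomial time whenever one exists.

Our hardness proof uses the deletion of the single vertex $t_e$ to keep two chains apart, and it does not carry over to edges. We leave open whether the edge version is fixed-parameter tractable in $\mu$.

\end{document}
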